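# ABSTRACT OPTIMIZATION PROBLEMS ARE COMPLETE FOR UNIQUE END OF POTENTIAL LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gärtner's *Abstract Optimization Problems* (AOPs) ask for the minimum of a total order on the subsets of a finite set, given an oracle that improves a set $F$ within any prescribed $G\supseteq F$ whenever this is possible. We determine, up to polynomial-time reductions, which search problems can be written in this form. If order and oracle are given by Boolean circuits, solving an AOP is complete for the class PromiseUEOPL (Unique End of Potential Line). If a witness of a wrong oracle answer also counts as a solution, the problem is complete for UEOPL.

The hardness result extends to the LP-type problems of Sharir & Welzl, even when violation tests and basis computations take polynomial time. In particular, P-matrix linear complementarity problems and unique sink orientations with cycles can be rewritten in both frameworks, on polynomially larger ground sets. Neither framework admits a polynomial algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist.

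**Key words.** local optimization, LP-type problem, total search problem, unique end of potential line, list decoding

**AMS subject classifications.** 68Q15, 68Q17, 90C27, 90C60, 94B35

## 1. Introduction.

**Three search problems.** Gärtner [8] introduced Abstract Optimization Problems to isolate the property on which the subexponential algorithms for linear programming [16, 19] rest. The ingredients are an $n$-element set $H$, a total order $<$ on $2^H$, and an oracle $\Phi$. For $F\subseteq G\subseteq H$, the answer $\Phi(F,G)$ is a subset of $G$ smaller than $F$, or $F$ itself if no such subset exists. He showed that the minimum can be found with $e^{(2+o(1))\sqrt n}$ expected oracle calls, whereas deterministic algorithms need $2^n-1$. In applications the oracle is a program that can be inspected, and this leads to the following problem.

> **(AOP)** Given circuits for the order and the oracle of an Abstract Optimization Problem, find the smallest subset of $H$.

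AOPs were designed to handle the 'small' instances of LP-type problems [20], those with $\delta+1$ elements, where $\delta$ is the combinatorial dimension. If the small instances are easy, as they are for linear programming, one is left with

> **(LP-TYPE)** Given an LP-type problem $(H,w)$ of combinatorial dimension at most $\delta$, by a circuit that evaluates $w$ on sets of at most $\delta+1$ elements, find a basis of $H$.

The third problem, known as *Sink-of-Verifiable-Line* [1, 4], does not mention optimization at all.

> **(LINE)** An exponentially long sequence of strings $x_0,\dots,x_T$ is given by $x_0$, a circuit that computes $x_{i+1}$ from $i$ and $x_i$, and a circuit that tests, for given $i$ and $x$, whether $x=x_i$. Find $x_T$.

As stated, these are promise problems. **AOP** and **LINE** become total search problems if a short witness against the promise is accepted as an answer. The two versions of **LINE** are complete for the classes PromiseUEOPL and UEOPL of Fearnley, Gordon, Mehta & Savani [7].

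Gärtner cautions that an oracle lower bound says little about a specific AOP, and he notes that the known examples are mostly geometric. This suggests a question that does not seem to have been considered: *which search problems are AOPs?* We show that a problem reduces to **AOP** in polynomial time if and only if it reduces to **LINE**. Moreover, **LINE** reduces to **LP-TYPE**. So every AOP with an efficient oracle can be turned into an LP-type problem whose small instances are easy.

The work lies in turning a line into an AOP. It is natural to let sets encode strings $x_i$ and to prefer large $i$. But the oracle has to be right for *every* $G$. Suppose that $G$ contains no encoding of the next string and happens to contain an encoding of a much later one. Then the oracle has to find that encoding, although it cannot compute the string by following the line. We give every string many encodings, so that a set which contains none of them must be sparse, and in a sparse set the encodings that matter can be found by list decoding. The meaning of 'sparse' varies with the bits of a binary counter.

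The remainder of this section reviews related work. Section 2 collects definitions and quoted results. Section 3 states the theorems and derives their consequences, Section 4 contains the two reductions, and Section 5 discusses what remains open.

**Abstract optimization.** Besides geometric problems, the frameworks of [8] and [20] cover simple stochastic games and their relatives, see Ludwig [18] and Halman [12]. Hansen & Zwick have sharpened the subexponential bounds for LP-type problems [13] and for acyclic unique sink orientations [14]. The structure underlying a P-matrix linear complementarity problem may contain cycles, and Gärtner, Matoušek, Rüst & Škovroň [9] treat such problems in the more general setting of *violator spaces*. We know of no earlier hardness result for AOPs or LP-type problems that are given by circuits.

**Unique end of potential line.** UEOPL is contained in PPAD and in PLS, properly so relative to an oracle [10]. It contains sink finding in unique sink orientations, P-matrix linear complementarity, piecewise linear contraction [7] and further problems [5, 6]. Fearnley et al. prove completeness for *One-Permutation Discrete Contraction*, a variant of sink finding in which only the faces compatible with one fixed order of the coordinates have to behave well. An AOP has to behave well on all $2^n$ sets $G$.

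Our counter, which stores one point of the line per bit, is the recursive halving used in [7]. Batziou, Fearnley, Hollender & Savani [2] have recently embedded lines into Tarski fixed point problems to obtain a cryptographic lower bound. Our easier reduction is an instance of a known principle: downward self-reducible problems with unique solutions reduce to verifiable lines [3, 15].

**Codes.** Our encodings come from the concatenation of a Reed–Solomon code with a Hadamard-type code, decoded as in Sudan, Trevisan & Vadhan [22]. Listing the codewords that are overrepresented in a set is the viewpoint of Ta-Shma & Zuckerman [23]. Offering many encodings of one message, so that one of them fits an adversarial restriction, goes back to Kuznetsov & Tsybakov [17].

## 2. Basics and Terminology.

**LP-type problems.** Let $w$ map $2^H$ to a totally ordered set. The pair $(H,w)$ is an *LP-type problem* if for all $F\subseteq G\subseteq H$,

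(i) $w(F)\le w(G)$;

(ii) if $w(F)=w(G)$, then $F$ and $G$ have the same violators.

Here $e$ *violates* $G$ if $w(G\cup\{e\})>w(G)$. A *basis* is a set whose proper subsets all have smaller value. A *basis of $G$* is a basis $B\subseteq G$ with $w(B)=w(G)$, and the *combinatorial dimension* $\delta$ is the largest size of a basis.

If $w$ can be evaluated efficiently on sets of at most $\delta+1$ elements, both primitives of [19] are efficient. A violation test for a basis $B$ is one comparison. A basis of $B\cup\{e\}$ is found by deleting elements as long as this leaves the value unchanged.

**Lines.** A *line* consists of numbers $L$ and $m$, circuits Ver and Succ, and a string $x_0$ with $\mathrm{Ver}(0,x_0)=1$. The circuits take a *position* $i\in\{0,\dots,T\}$, $T=2^L-1$, and a *label* $x\in\{0,1\}^m$. Ver returns a bit and Succ returns a label. The pair $(i,x)$ is *accepted* if $\mathrm{Ver}(i,x)=1$. The total version of **LINE** asks for one of the following:

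(L1) an accepted pair $(T,x)$;

(L2) an accepted pair $(i,x)$, $i<T$, such that $(i+1,\mathrm{Succ}(i,x))$ is not accepted;

(L3) two different accepted pairs with the same position.

We call (L2) and (L3) *defects*. A line without defects has exactly one accepted label $x_i$ at each position, as in the introduction. A reduction is *promise preserving* if it maps instances without defects to instances without defects.

THEOREM 2.1 ([7]). **LINE** *is complete for* UEOPL, *and its restriction to lines without defects is complete for* PromiseUEOPL.

In [7] the problem appears as UniqueForwardEOPL+1, in the following form. Circuits describe a set of vertices with successors and potentials, including a start vertex of potential 0. One has to find two vertices of equal potential or a *last* vertex, one whose successor is not a vertex of potential larger by one. The accepted pairs $(i,x)$ of a line form such an instance, with potential $i$. Conversely, choose $T$ above all potentials, and accept every vertex at the position given by its potential. Accept a last vertex at all later positions as well, and make it its own successor. Both translations preserve solutions and map single lines to single lines.

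THEOREM 2.2 ([4]). *If indistinguishability obfuscation and injective one-way functions exist, both with subexponential security, then no randomized polynomial-time algorithm solves* **LINE** *on all lines without defects.*

**Polynomial reconstruction.** From coding theory we need the following result.

THEOREM 2.3 ([11, 21]). *Let $\mathbb F$ be a field with $Q$ elements. Given $N$ points in $\mathbb F^2$, one can list all polynomials of degree at most $m$ whose graphs contain more than $\sqrt{2mN}$ of the points, in deterministic time polynomial in $N$, $m$ and $Q$.*

## 3. Explicit Abstract Optimization Problems.

Write $\mathrm{opt}(G)$ for the smallest subset of $G$. We first fix the total version of **AOP**.

DEFINITION 3.1. *An instance of* **AOP** *on $H=\{1,\dots,n\}$ consists of two circuits. The circuit* key *assigns an integer to each subset of $H$; the order $<$ sorts sets by their keys and breaks ties lexicographically. The circuit $\Phi$ maps pairs of sets to sets; an output $\Phi(F,G)$ that is not a subset of $G$ smaller than $F$ is read as $F$. The task is to find*

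(A1) *a set $F$ with $\Phi(F,H)=F$, or*

(A2) *a* defect, *that is, sets $F,F'\subseteq G$ with $\Phi(F,G)=F$ and $F'<F$.*

Iterating $\Phi(\cdot,H)$ always leads to a solution. The instances without defects are exactly those for which $(H,<,\Phi)$ is an AOP in the sense of [8], and their only solution is $\mathrm{opt}(H)$. The next three theorems are proved in Section 4.

THEOREM 3.2. **(Membership)** *There is a promise preserving polynomial-time reduction from* **AOP** *to* **LINE**. *If $(H,<,\Phi)$ is an AOP, a circuit for its oracle alone suffices to construct the line.*

THEOREM 3.3. **(Hardness)** *There is a promise preserving polynomial-time reduction from* **LINE** *to* **AOP**. *If the line has no defects, then $\Phi(F,G)$ returns a subset of $G$ smaller than $F$ whenever there is one, even for $F\not\subseteq G$.*

THEOREM 3.4. **(LP-type hardness)** *From a line without defects one can construct in polynomial time an LP-type problem $(H,w)$, $|H|=n\ge16$, of combinatorial dimension at most $7n/16$, given by a circuit that evaluates $w$ on all sets of at most $n/2$ elements. The label $x_T$ can be computed in polynomial time from any basis of $H$.*

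Together with Theorems 2.1 and 2.2 this gives

COROLLARY 3.5. **AOP** *is complete for* UEOPL, *and its restriction to instances without defects is complete for* PromiseUEOPL. **LP-TYPE** *is hard for* PromiseUEOPL. *Under the assumptions of Theorem 2.2, none of these problems has a randomized polynomial-time algorithm.*

In particular, **AOP** belongs to PPAD, and it is not PLS-complete unless PLS = UEOPL. The membership results of [7] provide new examples for both frameworks.

COROLLARY 3.6. *The following promise problems reduce in polynomial time to* **AOP** *without defects and to* **LP-TYPE**: *solving a linear complementarity problem with a P-matrix; finding the sink of a unique sink orientation of the cube, given by a circuit and possibly cyclic; and finding the fixed point of a piecewise linear $\ell_p$-contraction, given as in* [7].

Three features make the general AOP of [8] look more difficult than linear programming:

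- Sets cannot be compared.
- Small instances need not be easy.
- One does not know the *domain* of $(F,G)$, the set of $e\in G$ with $\mathrm{opt}(G-\{e\})\le F$.

Much of [8] is devoted to replacing a hypothetical subroutine SAMPLE_DOMAIN that draws from the domain. The oracle of Theorem 3.3 provides this subroutine. The elements of $G-F$ always belong to the domain, and for $e\in F$ the call $\Phi(F,G-\{e\})$ decides membership and supplies a witness. Composing the reductions therefore removes all three difficulties.

COROLLARY 3.7. *An AOP given only by a circuit for its oracle reduces in polynomial time to an AOP in which comparisons, oracle calls and* SAMPLE_DOMAIN *take polynomial time. It also reduces to an LP-type problem whose small instances take polynomial time.*

## 4. Reductions for Abstract Optimization Problems.

We begin with the short proof of Theorem 3.2. Theorems 3.3 and 3.4 will come from one common construction.

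### 4.1. From AOPs to Lines.

Consider the ordered tree whose root carries $H$, and in which a node carrying $G$ has children carrying the sets $G-\{e\}$, $e\in G$, in increasing order of $e$. Write $G_v$ for the set at node $v$, and number the nodes $v_0,v_1,\dots$ in postorder. The size of a subtree depends only on $k=|G_v|$ and satisfies $t_k=1+kt_{k-1}$, $t_0=1$. So the numbers have $O(n\log n)$ bits, and the path from the root to $v_i$ can be computed from $i$ in polynomial time.

Let $N_i$ consist of $v_i$ and all left siblings of $v_i$ and of its ancestors; these are at most $n^2$ nodes. A label at position $i$ is a list of sets $(F_v)_{v\in N_i}$, padded with zeros to a fixed length. It is accepted if

$$F_v\subseteq G_v\quad\text{and}\quad\Phi(F_v,G_v)=F_v\qquad\text{for all }v\in N_i.$$

The start label is $(\emptyset)$. There are two cases for the successor.

- If $v_i$ has a right sibling, then $v_{i+1}$ is a leaf and $N_{i+1}=N_i\cup\{v_{i+1}\}$. We append $\emptyset$ to the list.
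- Otherwise $v_{i+1}$ is the parent of $v_i$. If it carries $G$, the list contains a set $F_e$ for each child $G-\{e\}$. Call these sets and $G$ itself the *candidates*. We replace the sets $F_e$ by the first candidate $F$ with $\Phi(F,G)=F$, or by $G$ if there is none.

After the root, the last position is repeated until the number of positions is a power of two.

A solution (L1) is a set $F$ with $\Phi(F,H)=F$. A defect (L3) contains two different sets that $\Phi$ declares optimal in the same $G_v$, and these form a defect (A2). A defect (L2) can only arise if no candidate passes the test. In that case let $F$ be the smallest candidate and $F'=\Phi(F,G)<F$. Since $G$ is a candidate, $F'\neq G$, so $F'\subseteq G-\{e\}$ for some $e\in G$. Now $F'<F\le F_e$ and $\Phi(F_e,G-\{e\})=F_e$, which is a defect (A2).

Thus every solution maps back, and the line has defects only if the AOP does. For a genuine AOP the order enters only the analysis. This proves Theorem 3.2. □

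### 4.2. From Lines to AOPs.

We proceed in stages. We first describe the counter and state what we need from the encoding. Taking the encoding for granted, we build the LP-type problem and then the AOP. After that we construct the encoding. Until the last stage the line is assumed to have no defects. Throughout, it is accessed only by calls to Ver and Succ.

**The counter.** By repeating the last position and padding the labels, we may assume that $L$ is a power of two, that $m\ge L$, and that $m$ exceeds a suitable constant.

Number the bits of a position from $1$ (least significant) to $L$. The *level* $\ell(i)$ of a position $i>0$ is the number of its lowest 1-bit. Each bit of a position $s$ determines a position of that level, obtained by setting the bit to 1 and all lower bits to 0. The positions that come from 1-bits are the *prefixes* of $s$, and those that come from 0-bits are its *targets*. For example, $0101$ has prefixes $0100,0101$ and targets $0110,1000$.

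Larger prefixes have lower levels, and larger targets have higher levels. If $s>0$, then $s$ is its own largest prefix. If $s<T$, its smallest target is $s+1$.

LEMMA 4.1. (i) *The prefixes of a target $i$ of $s$ are $i$ itself and the prefixes of $s$ of level above $\ell(i)$.*

(ii) *If $s'>s$, then there is a target of $s$ all of whose prefixes are prefixes of $s'$.*

*Proof.* Part (i) holds because $i$ and $s$ agree above bit $\ell(i)$. For (ii), take the target that belongs to the highest bit in which $s$ and $s'$ differ. □

**Tokens.** Put $\gamma=1/(2L)$ and $M=4L$. The following lemma describes the encoding; its proof is deferred.

LEMMA 4.2. *There are a power of two $Q$ with $M\le Q=O(mL^5)$, a set $Z$ of $MQ^2$ elements, and for each label $x$ a partition of $Z$ into $M$ numbered parts of size $Q^2$, computable in polynomial time, with the following property. For $A\subseteq Z$ let*

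$$\mu(A)=\frac{|A|}{|Z|},\qquad \mu_x(A)=\max\Big\{\frac{|A\cap P|}{Q^2}\ \Big|\ P\text{ a part for }x\Big\}.$$

*Given $A$, one can list in polynomial time all $x$ with $\mu_x(A)\ge\mu(A)+\gamma$.*

By averaging over the parts, $\mu_x(A)\ge\mu(A)$ for every $x$. Define thresholds

$$\theta_\ell=\tfrac12+\ell\gamma\le1,\qquad \ell=1,\dots,L.$$

A *token* for a position $i>0$ is a set of exactly $\theta_{\ell(i)}Q^2$ elements from a single part for $x_i$. We say that $A\subseteq Z$ *holds* $i$ if it contains a token for $i$, that is, if $\mu_{x_i}(A)\ge\theta_{\ell(i)}$.

Order the tokens for $i$ by the number of their part, and within a part lexicographically as sorted lists. If $x_i$ is known, it is easy to test whether $A$ holds $i$ and to find the first token in $A$. In two situations we can do this without knowing $x_i$.

COROLLARY 4.3. *Suppose that $\mu(A)\le1/2$, or that there is a position of level below $\ell(i)$ which $A$ does not hold. Then one can decide in polynomial time whether $A$ holds $i$, and find $x_i$ if it does.*

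*Proof.* If $A$ does not hold $j$, then $\mu(A)\le\mu_{x_j}(A)<\theta_{\ell(j)}$. So in both cases $\mu(A)\le\theta_{\ell(i)}-\gamma$. If $A$ holds $i$, the label $x_i$ therefore appears in the list of Lemma 4.2. Apply $\mathrm{Ver}(i,\cdot)$ to all entries. If none is accepted, $A$ does not hold $i$. Otherwise we know $x_i$ and can test directly. □

**The LP-type problem.** The ground set $H$ consists of $4L$ disjoint copies of $Z$, called *zones*. Thus

$$n=16L^2Q^2=O(m^2L^{12}).$$

For $G\subseteq H$, let $G_z$ be the part of $G$ in zone $z$. We say that $G$ *holds* $i$ if every $G_z$ does, and that $G$ *reaches* $s$ if it holds all prefixes of $s$. Every set reaches $0$. Let $s(G)$ be the largest position that $G$ reaches. This function is monotone, and $s(H)=T$. By Lemma 4.1,

$$s(G)=s\iff G\text{ holds all prefixes and none of the targets of }s.\tag{1}$$

Let $s=s(G)$ have targets $i_1<\dots<i_k$, where $k=0$ if $s=T$. For each target $i_j$ we search for the first zone $z_j$ such that $G_{z_j}$ does not hold $i_j$. The search for $z_1$ runs through the zones in their natural order. For $j\ge2$, the search runs through them cyclically, *starting at $z_1$*. Let $c_j$ be the number of zones passed over before $z_j$ is found. We define

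$$w(G)=\big(s,\ c_1,|G_{z_1}|,\ \dots,\ c_k,|G_{z_k}|\big)$$

and compare values lexicographically.

The zones $z_1,\dots,z_k$ need not be distinct. We call them the *blocking zones* of $G$ and denote their union by $Y(G)$. A *demand* of $G$ is a pair $(i,z)$ such that either $i$ is a prefix of $s$ and $z$ is any zone, or $i=i_j$ and $z$ was passed over in the search for $z_j$. A set $F$ *meets* the demand if $F_z$ holds $i$. Every set meets its own demands. Blocking zones and demands are determined by $w(G)$.

LEMMA 4.4. *Let $F\subseteq G\subseteq H$.*

(i) $w(F)\le w(G)$.

(ii) *$w(F)=w(G)$ if and only if $F$ contains $G\cap Y(G)$ and meets all demands of $G$.*

(iii) *The violators of $G$ are the elements of $Y(G)-G$.*

*Consequently, $(H,w)$ is an LP-type problem.*

*Proof.* (i) We have $s(F)\le s(G)$. Suppose the two vectors agree up to some entry. The next entry then comes either from a search for the same target in the same order of zones, or from counting elements in the same zone. In both cases it is at least as large for $G$ as for $F$.

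(ii) If the values agree, the two sets have the same demands and blocking zones, and equally many elements in each blocking zone. Conversely, if $F$ meets the demands of $G$, it reaches $s(G)$, so $s(F)=s(G)$. Each search for $F$ then passes over the same zones as for $G$. It stops in the same zone, where the two sets coincide.

(iii) Let $e\notin G$ and $G'=G\cup\{e\}$. If $e\in Y(G)$, then $G'$ has more elements than $G$ in a blocking zone of $G$. The values therefore differ, and $w(G')>w(G)$ by (i). If $e\notin Y(G)$, no blocking zone has changed, so $G'$ holds no target of $s(G)$. By (1), $s(G')=s(G)$. All searches end as before, and $w(G')=w(G)$.

Finally, if $w(F)=w(G)$, then $Y(F)-F=Y(G)-G$ by (ii). □

Let $\sigma(G)$ be the list that contains, for each demand $(i,z)$ of $G$, the first token for $i$ in $G_z$. The demands are taken in lexicographic order. Define $\mathrm{core}(G)\subseteq G$ as the union of these tokens with $G\cap Y(G)$.

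LEMMA 4.5. *The set $C=\mathrm{core}(G)$ satisfies $w(C)=w(G)$, $\sigma(C)=\sigma(G)$, $\mathrm{core}(C)=C$ and $|C|\le 7n/16$.*

*Proof.* The first claim follows from Lemma 4.4(ii). So $C$ and $G$ have the same demands, and the first tokens in $G$ are still first in $C$. This gives the next two claims.

There are at most $L$ blocking zones. Any other zone occurs in at most $L$ demands, one per bit, so $C$ contains at most $LQ^2=|Z|/4$ of its elements. Hence $|C|\le(L+3L/4)|Z|=7n/16$. □

**Evaluating small sets.** We cannot hope to compute $s(G)$ for all $G$, but we can compare it with any position whose prefixes have known labels. In the following procedure, $x_{s+1}$ is obtained as $\mathrm{Succ}(s,x_s)$.

```
PROBE(s, G)                      ▷ labels of the prefixes of s are known
 1  I ← the prefixes of s, together with s+1 if s < T
 2  if G holds every member of I
 3     then if s < T
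 4             then return ("above", s+1)
 5             else return "equal"
 6  i ← smallest member of I that G does not hold
 7  z ← first zone such that G_z does not hold i
 8  for all targets j of s with ℓ(j) > ℓ(i)
 9     do if G_z holds j         ▷ Corollary 4.3; yields x_j
10           then if G holds j
11                   then return ("above", j)
12  if i = s+1
13     then return "equal"
14     else return "below"
```

LEMMA 4.6. PROBE *decides in polynomial time whether $s(G)$ is below, equal to, or above $s$. If it is above, the procedure finds a target of $s$ that $G$ reaches, along with its label. If it is equal, then $w(G)$, $\sigma(G)$ and $\mathrm{core}(G)$ can be computed in polynomial time.*

*Proof.* Lines 2–5 are correct by Lemma 4.1(i). After line 6, $G$ holds all prefixes of $s$ of level above $\ell(i)$. So any target returned in line 11 is reached.

Conversely, suppose $s(G)>s$. By Lemma 4.1, $G$ holds some target $j$ of $s$ and all prefixes of $s$ of level above $\ell(j)$. If $i$ is a prefix, it is none of these, and since prefixes and targets have different levels, $\ell(i)<\ell(j)$. If $i=s+1$, then $j\ne i$, and again $\ell(i)<\ell(j)$. So the loop returns "above". When the loop finds nothing, we thus have $s(G)\le s$. Equality holds exactly if $G$ holds all prefixes of $s$, that is, if $i=s+1$.

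Now let $s(G)=s$. If $s=T$, all demands concern prefixes, whose labels are known. Otherwise $z=z_1$, and the label of $i_1=s+1$ is known. For each further target, line 9 has either produced its label or shown that $G_{z_1}$ does not hold it. In the first case we can carry out its search. In the second case the search stops at once in $z_1$, and the target occurs in no demand. □

The last step is the reason for starting the later searches at $z_1$.

LEMMA 4.7. *If $|G|\le n/2$, then $s(G)$, the labels of its prefixes, $w(G)$, $\sigma(G)$ and $\mathrm{core}(G)$ can be computed in polynomial time.*

*Proof.* Some zone has $\mu(G_z)\le1/2$. Applying Corollary 4.3 there, and testing the other zones once the label is known, we can decide for any $i$ whether $G$ holds $i$. If it does, we have found $x_i$.

Start with $s=0$. For $\ell=L,\dots,1$, replace $s$ by $s+2^{\ell-1}$ if $G$ holds this position. The successful tests concern exactly the prefixes of the final $s$, and the failed ones its targets. So $s=s(G)$ by (1), and Lemma 4.6 supplies the rest. □

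*Proof of Theorem 3.4.* By Lemma 4.5 every basis equals its core, so $\delta\le7n/16$. Lemma 4.7 gives the circuit for $w$. A basis $B$ of $H$ has $s(B)=T$, and the same lemma extracts $x_T$ from it. □

**The order and the oracle.** Call $F$ a *core* if $F=\mathrm{core}(F)$; the empty set is one. Let all cores precede all other sets. Order the cores by decreasing $w$, and those of equal value lexicographically by $\sigma$. Remaining ties are broken as in Definition 3.1. No set of more than $n/2$ elements is a core, so Lemma 4.7 yields a polynomial-time function key for this order.

LEMMA 4.8. *For all $G$, $\mathrm{opt}(G)=\mathrm{core}(G)$.*

*Proof.* Let $F\subseteq G$ be a core. If $w(F)<w(G)$, then $\mathrm{core}(G)<F$. Otherwise $F$ and $G$ have the same demands, and no token in $\sigma(F)$ precedes the corresponding token in $\sigma(G)$. So either $\mathrm{core}(G)<F$ or $\sigma(F)=\sigma(G)$. In the latter case Lemma 4.4(ii) gives $F=\mathrm{core}(F)=\mathrm{core}(G)$. □

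Here is the oracle. It does not require $F\subseteq G$.

```
Φ(F, G)
 1  if F is not a core
 2     then return ∅
 3  case PROBE(s(F), G) of       ▷ labels from Lemma 4.7
 4     "below":      return F
 5     "equal":      return the smaller of F and core(G)
 6     ("above", j): U ← union of the first tokens for i in G_z,
                         over all prefixes i of j and all zones z
 7                   return core(U)
```

Line 2 is correct because $\emptyset$ is a core. In line 4 we have $w(G)<w(F)$, so all subsets of $G$ are larger than $F$. Line 5 is correct by Lemma 4.8. In line 6 the necessary labels are known by Lemmas 4.1(i) and 4.6. Since $|U|\le n/4$, its core can be computed, and $s(U)\ge j>s(F)$ implies $\mathrm{core}(U)<F$.

So $(H,<,\Phi)$ is an AOP with a polynomial-time oracle, and Lemma 4.7 extracts $x_T$ from $\mathrm{opt}(H)$. This is Theorem 3.3 for lines without defects.

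**How to construct the partitions.** We now prove Lemma 4.2. Let $Q$ be the smallest power of two with

$$Q>8mM/\gamma^4=512\,mL^5.$$

Let $\mathbb F$ be the field with $Q$ elements and $\Gamma$ the additive group of binary vectors of length $\log_2M$. Fix a surjective additive map $\varphi:\mathbb F\to\Gamma$. Read the bits of a label $x$ as the coefficients of a polynomial $p_x$ over $\mathbb F$ of degree less than $m$. Put $Z=\mathbb F\times\mathbb F\times\Gamma$ and

$$P(x,c)=\{(u,v,\varphi(v\,p_x(u))+c)\mid u,v\in\mathbb F\},\qquad c\in\Gamma.$$

For each $x$, these $M$ sets partition $Z$ into parts of size $Q^2$.

Let $A\subseteq Z$. For $u\in\mathbb F$, let $\alpha_u$ be the density of $A$ in $\{u\}\times\mathbb F\times\Gamma$; the average of the $\alpha_u$ is $\mu(A)$. For $y\in\mathbb F$ and $c\in\Gamma$ put

$$d_u(y,c)=\frac1Q\,\#\{v\mid(u,v,\varphi(vy)+c)\in A\}.$$

Choose $(y,c)$ uniformly at random. For each $v$, the value $\varphi(vy)+c$ is uniform and independent of $y$. For $v\neq v'$, the difference $\varphi((v-v')y)$ is uniform and depends only on $y$. The $Q$ values are therefore uniform and pairwise independent. Hence $d_u$ has mean $\alpha_u$ and variance at most $1/(4Q)$. By Chebyshev's inequality, at most $M/\gamma^2$ of the $QM$ pairs $(y,c)$ satisfy

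$$d_u(y,c)\ge\alpha_u+\gamma/2.$$

Call $(u,y)$ *heavy* if this holds for some $c$. There are $N\le QM/\gamma^2$ heavy points, and we can find them by exhaustive search.

Suppose that $|A\cap P(x,c)|/Q^2\ge\mu(A)+\gamma$. Then the numbers $d_u(p_x(u),c)-\alpha_u$ have average at least $\gamma$. None exceeds 1, so at least $\gamma Q/2$ of them are at least $\gamma/2$. The graph of $p_x$ thus contains at least $\gamma Q/2$ heavy points. By the choice of $Q$,

$$(\gamma Q/2)^2>2mQM/\gamma^2\ge2mN.$$

So $p_x$ is among the polynomials listed by Theorem 2.3, and unwanted entries can be discarded by direct inspection. □

**Lines with defects.** It remains to treat arbitrary lines. Count a call to Ver or Succ as one step. On lines without defects, the procedures for key and $\Phi$ stop within a fixed polynomial number $q(m)$ of steps. We cut them off after $q(m)$ steps, with a default output. They then define an instance of **AOP** for every line, and we have to convert a solution of this instance into a solution of the line.

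Run the computations that verify the given solution: the oracle call, and the keys of its answer, of $F$ and, in case (A2), of $F'$. Let $W$ consist of $(0,x_0)$ and all pairs on which these computations call Ver or Succ. Obtain $W'$ from $W$ by adding $(i+1,\mathrm{Succ}(i,x))$ for every accepted $(i,x)\in W$ with $i<T$. Then $|W'|=O(q(m))$, which is less than $2^m$ for large $m$. We claim that one of the following happens:

- $W'$ contains an accepted pair at position $T$.
- One of the added successors is not accepted.
- $W'$ contains two accepted pairs with the same position.

Each of these can be detected in polynomial time and solves **LINE**.

Assume that none happens. For each $i$, let $x_i^*$ be the label of the accepted pair at position $i$ in $W'$, if there is one. Otherwise choose any label with $(i,x_i^*)\notin W'$. Let $\mathrm{Ver}^*$ accept exactly the pairs $(i,x_i^*)$. Let $\mathrm{Succ}^*(i,x_i^*)=x_{i+1}^*$ for $i<T$, and let $\mathrm{Succ}^*$ agree with Succ elsewhere.

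This line has no defects, and it agrees with the given one on $W$. It need not have small circuits, but our correctness proofs use it only through calls. The verifying computations run identically on both lines, so the given solution also solves the AOP built from the new line. That AOP has no defects, which excludes (A2). In case (A1), $F$ is its optimum, a core with $s(F)=T$. Computing $\mathrm{key}(F)$ by Lemma 4.7 then includes an accepting call $\mathrm{Ver}(T,x_T^*)$. So $W$ contains an accepted pair at position $T$, a contradiction. This completes the proof of Theorem 3.3. □

## 5. Discussion.

We have shown that AOPs given by circuits capture exactly the class UEOPL, and that LP-type problems with easy small instances are at least as hard as its promise version. The hard instances are artificial. They say nothing about the difficulty of smallest enclosing balls, polytope distance or simple stochastic games. They also do not settle the conjecture of [7] that sink finding in unique sink orientations is UEOPL-hard.

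For LP-type problems we have proved hardness only. If every set has a unique basis, ordering the bases by value gives an AOP as in [8], and Theorem 3.2 applies. In our instances, however, a set may have many bases. Two questions remain: is **LP-TYPE** still hard when bases are unique, and does it belong to PromiseUEOPL when they are not? The proof of Theorem 3.2 fails in the second case, because a position of the line could have several accepted labels.

We have not tried to optimize the bound $n=O(m^2L^{12})$, and Corollary 3.6 does not lead to faster algorithms. Some growth is unavoidable for constructions that access the line only through polynomially many calls per oracle query. A line with random labels of length $2L$ takes $2^{\Omega(L)}$ calls to solve, so the algorithm of [8] forces $n=\Omega(L^2)$. A subexponential algorithm for P-matrix linear complementarity would follow from an AOP formulation with an efficient oracle and subquadratically many elements, but such a formulation would have to use more than the existence of a line.
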